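\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\eps}{\varepsilon}

\title[Optimal rates for split feasibility and fixed point problems]{A strongly convergent inertial algorithm with optimal rates for split feasibility and demicontractive fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Berinde proved the strong convergence, without a rate, of an inertial algorithm for the split feasibility problem over the fixed point set of a demicontractive mapping $T$. We construct an inertial self-adaptive algorithm that converges strongly to the same solution and has optimal rates. For any prescribed $a\in(0,1/2]$, after $N$ evaluations its fixed point residual is $o(N^{-a})$ and its split feasibility residual is $o(N^{a-1})$. No error bound is assumed. Worst-case examples show that no method, even a randomized one, improves this trade-off. They also show that our bounds on the numbers of evaluations of $T$ and of the projections are separately optimal up to absolute constants. One variant of the algorithm does not need the demiclosedness of $I-T$, and another does not need the demicontractivity constant.
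\end{abstract}
\maketitle

\section{Introduction}

Consider a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces, and nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$. The split feasibility problem of Censor and Elfving \cite{CE}, a standard model for constrained linear inverse problems, consists in finding an element of
$$
SFP(C,Q):=C\cap A^{-1}(Q).
$$
Byrne's CQ algorithm \cite{Byrne} solves it by projected gradient steps whose length depends on $\|A\|$. L\'opez et al.\ \cite{Lopez} replaced that length by a self-adaptive one.

If a further constraint is described by a mapping $T:H_1\to H_1$, the solution set becomes
$$
\Omega:=\Fix(T)\cap SFP(C,Q).
$$
When $\Omega$ is nonempty, closed and convex, a contraction $g:H_1\to H_1$ singles out the unique $x^*\in\Omega$ such that
\begin{equation}\label{VI}
\langle g(x^*)-x^*,p-x^*\rangle\le 0\quad\text{for all }p\in\Omega .
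\end{equation}
Qin and Wang \cite{Qin} approximated $x^*$ for nonexpansive $T$, and Kraikaew and Saejung \cite{KS} relaxed their conditions. Wang et al.\ \cite{Wang} added inertia and allowed quasi-nonexpansive mappings. Berinde \cite{Ber} then treated $k$-demicontractive mappings by analysing the recursion
\begin{equation}\label{old}
\begin{cases}
u_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=P_C\big((1-\delta_n)(u_n-\tau_nA^*(I-P_Q)Au_n)+\delta_nT_\lambda u_n\big),\\
x_{n+1}=\alpha_ng(x_n)+\beta_nu_n+\gamma_ny_n,
\end{cases}
\end{equation}
where $\alpha_n+\beta_n+\gamma_n=1$, $T_\lambda=(1-\lambda)I+\lambda T$ and $0<\lambda<1-k$. His Theorem 1 states that, under conditions on the parameters, $x_n\to x^*$ if $\Omega\ne\emptyset$ and $I-T$ is demiclosed at zero. He also observed that algorithms of this kind can be very slow, and suggested that inertia is the cause. Subsequent strong convergence theorems cover multiple output sets \cite{GKS} and, for the split feasibility problem, two-step inertia without an on-line rule \cite{OAO}.

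Rates are known for parts of the problem. Measure the violation of the split feasibility constraints by
\begin{equation}\label{res}
r(x):=\big(d(x,C)^2+d(Ax,Q)^2\big)^{1/2}.
\end{equation}
In the absence of $T$, Nesterov's method \cite{Nes} applied to $r^2$ gives $r=O(1/N)$ after $N$ steps, and the level methods of Lan \cite{Lan} obtain such acceleration without knowing the smoothness constant. For a single nonexpansive mapping, Halpern's iteration has fixed point residual $O(1/N)$ \cite{Lieder}. For quasi-nonexpansive operators of projection type in $\mathbb R^d$, Barros et al.\ \cite{Barros} recently proved rates under a H\"older error bound. We know of no result that answers the following question.
\medskip

{\bf Question.} Under the hypotheses of \cite{Ber}, how fast can an algorithm that converges strongly to $x^*$ reduce the residuals $\|x-Tx\|$ and $r(x)$? In particular, is acceleration by inertia possible?
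\medskip

We answer it completely. Let $X_N$ denote the approximation available after $N$ evaluations. The rates
$$
\|X_N-TX_N\|=O(N^{-a}),\qquad r(X_N)=O(N^{-b})\qquad(a,b>0)
$$
can be guaranteed together if and only if
\begin{equation}\label{region}
a\le\tfrac12\quad\text{and}\quad a+b\le1 .
\end{equation}
Algorithm 1 attains each of these pairs, with $o$ in place of $O$, and converges strongly to $x^*$ (Theorem \ref{th1}).

More precisely, put
\begin{equation}\label{scaled}
\kappa:=\frac{1-k}{2},\qquad L:=\sqrt{1+\|A\|^2},\qquad \bar\eps:=\kappa\eps,\qquad \bar\eta:=\frac{\eta}{L},
\end{equation}
and start at distance at most $R$ from $\Omega$, where $R\ge\max\{\bar\eps,\bar\eta\}$. To reach $\|x-Tx\|\le\eps$ and $r(x)\le\eta$, the algorithm uses
\begin{equation}\label{counts}
O\Big(\frac{R^2}{\bar\eps^{\,2}}\Big)\ \text{evaluations of }T,\qquad
O\Big(\frac{R^2}{\bar\eta\max\{\bar\eps,\bar\eta\}}\Big)\ \text{evaluations of }A,\,A^*,\,P_C,\,P_Q .
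\end{equation}
Neither order can be lowered, however many evaluations of the other kind are allowed (Theorem \ref{th2}). The first order is of a classical type \cite{NY}. The second order and the region \eqref{region} are the main new facts.

\section{Preliminaries}

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_D$ for the metric projection onto a nonempty closed convex set $D$, and $t_+=\max\{t,0\}$. The whole space counts as a half-space. The standard basis of $\ell^2$ is $e_0,e_1,\dots$

\begin{defn}
Let $T:H_1\to H_1$ and $0\le k<1$.

1) $T$ is \emph{$k$-demicontractive} if $\Fix(T)\ne\emptyset$ and
$$
\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2\qquad(x\in H_1,\ p\in\Fix(T)).
$$
For $k=0$, it is called \emph{quasi-nonexpansive}.

2) $I-T$ is \emph{demiclosed at zero} if $y_l\rightharpoonup y$ and $y_l-Ty_l\to0$ imply $Ty=y$.

3) $T$ is \emph{fixed-point closed} \cite{BCW} if $y_l\to y$ and $y_l-Ty_l\to0$ imply $Ty=y$.
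\end{defn}

Property 3) follows from 2), and also from the continuity of $T$. It will suffice for one version of our algorithm, but it does not suffice for \eqref{old}.

\begin{ex}\label{ex1}
Take $C=H_1=\ell^2$, $Q=H_2$, $g\equiv5e_0$, $\theta_n=0$, $\alpha_n=1/(10n)$ and $\beta_n=\delta_n=\lambda=1/2$. The gradient term vanishes, and \eqref{old} becomes
$$
x_{n+1}=x_n+\alpha_n(5e_0-x_n)-\lambda_n(x_n-Tx_n),\qquad \lambda_n:=\gamma_n/4\ge\alpha_n .
$$
Let $w(t)$, $t\ge0$, move with unit speed along the quarter circles from $e_1$ to $e_2$, from $e_2$ to $e_3$, and so on. The points $p_n:=4e_0+w(\alpha_1+\dots+\alpha_{n-1})$ are distinct, have norm $\sqrt{17}$ and converge weakly to $4e_0$. Hence they have no strongly convergent subsequence. Define
$$
d_n:=p_n-p_{n+1}+\alpha_n(5e_0-p_n),\qquad Tp_n:=p_n-d_n/\lambda_n,
$$
and let $T=0$ at all other points. We have $\langle d_n,p_n\rangle\ge3\alpha_n$ and
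$$
\|d_n\|^2\le(1+\sqrt2)^2\alpha_n^2\le2\lambda_n\langle d_n,p_n\rangle .
$$
Thus $Tp_n\ne p_n$ and $\|Tp_n\|\le\|p_n\|$, so $T$ is quasi-nonexpansive with $\Fix(T)=\{0\}$. A strongly convergent sequence takes only finitely many of the values $p_n$, so $T$ is fixed-point closed. However, $x_1=p_1$ gives $x_n=p_n\rightharpoonup4e_0\notin\Omega$.
\end{ex}

We collect three elementary tools.

\begin{lem}\label{proj}
{\rm(i)} Let $D$ be nonempty, closed and convex. Suppose that
\begin{equation}\label{obtuse}
\langle u-w,p-w\rangle\le0,\quad\text{equivalently}\quad \|w-p\|^2+\|w-u\|^2\le\|u-p\|^2,
\end{equation}
for all $p\in D$, as is the case when $w=P_Du$. Then, for every $u'$,
$$
d(u',D)^2\ge\|u'-w\|^2-\|u'-u\|^2 .
$$

{\rm(ii)} If closed convex sets $D_1\supset D_2\supset\cdots$ have a nonempty intersection $D$, then $P_{D_n}u\to P_Du$ for every $u$.
\end{lem}

\begin{proof}
(i) For $p\in D$,
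$$
\|u'-p\|^2\ge\|u'-w\|^2+2\langle u'-u,w-p\rangle+\|w-p\|^2\ge\|u'-w\|^2-\|u'-u\|^2 .
$$
(ii) The numbers $d(u,D_n)$ are nondecreasing and at most $d(u,D)$. For $m\ge n$, \eqref{obtuse} gives $\|P_{D_m}u-P_{D_n}u\|^2\le d(u,D_m)^2-d(u,D_n)^2$. So $P_{D_n}u$ converges to a point of $D$ whose distance from $u$ is at most $d(u,D)$.
\end{proof}

From now on $T$ is $k$-demicontractive, $\Omega\ne\emptyset$, and $g$ is a contraction with constant $c\in[0,1)$. We use the notation \eqref{res} and \eqref{scaled}, set $f:=r^2/2$, and introduce the half-spaces
\begin{align*}
G_T(x)&:=\{p:\langle x-Tx,x-p\rangle\ge\kappa\|x-Tx\|^2\},\\
G_f(x)&:=\{p:f(x)+\langle\nabla f(x),p-x\rangle\le0\}.
\end{align*}

\begin{lem}\label{cuts}
{\rm(i)} The set $\Omega$ is closed and convex. For every $x$, we have $\Omega\subset G_T(x)$ and $d(x,G_T(x))\ge\kappa\|x-Tx\|$.

{\rm(ii)} The function $f$ is convex, and $\nabla f=I-P_C+A^*(I-P_Q)A$ is $L^2$-Lipschitzian. For every $x$, we have $\Omega\subset G_f(x)$ and $d(x,G_f(x))\ge r(x)/(2L)$.
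\end{lem}

\begin{proof}
(i) Expanding $\|Tx-p\|^2$ shows that the demicontractivity inequality is equivalent to $p\in G_T(x)$. Since $p\in G_T(p)$ forces $Tp=p$, the set $\Fix(T)=\bigcap_xG_T(x)$ is closed and convex, and so is $\Omega$. The distance estimate follows from the Cauchy--Schwarz inequality.

(ii) The operator $\tilde Ax:=(x,Ax)$ has norm at most $L$, and $r(x)=d(\tilde Ax,C\times Q)$. Hence $f$ is convex and $\nabla f=\tilde A^*(I-P_{C\times Q})\tilde A$. Since $I-P_{C\times Q}$ is nonexpansive, $\nabla f$ is $L^2$-Lipschitzian. Also $\|\nabla f\|\le Lr$. Convexity and $f|_\Omega=0$ give $\Omega\subset G_f(x)$. Finally, $p\in G_f(x)$ implies $r(x)^2/2\le Lr(x)\|p-x\|$.
\end{proof}

\begin{lem}\label{seq}
If nonnegative numbers satisfy $\varphi_n\le c\varphi_{n-1}+\pi_n$ for $n\ge1$, then
$$
\varphi_n\le c^n\varphi_0+\sum_{i=1}^nc^{n-i}\pi_i .
$$
The right-hand side tends to zero if $\pi_n\to0$. It is $O(t^n)$ if $\pi_n=O(t^n)$ with $c<t<1$.
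\end{lem}

This follows by induction and the summability of a geometric series.

\section{Main results}

A \emph{$T$-call} is one evaluation of $T$. A \emph{CQ-call} is one evaluation of each of $P_C$, $A$, $P_Q$ and $A^*$; it yields $f$ and $\nabla f$ at one point. We call $x$ an \emph{$(\eps,\eta)$-solution} if $\|x-Tx\|\le\eps$ and $r(x)\le\eta$.

The algorithm works with an anchor $u\in H_1$ and with pairs $(x,\sigma)\in H_1\times\mathbb R$, in which $\sigma$ records the progress made. Put
$$
W(x,\sigma):=\{p:\|x-p\|^2+\sigma\le\|u-p\|^2\}.
$$
This inequality is affine in $p$. The pair $(x,\sigma)$ is \emph{admissible} if
$$
\|x-u\|^2\le\sigma\quad\text{and}\quad\Omega\subset W(x,\sigma).
$$
For an admissible pair and a closed half-space $G\supset\Omega$, define
$$
\Pi(x,\sigma;G):=(z,\|z-u\|^2),\qquad\text{where }z:=P_{W(x,\sigma)\cap G}\,u .
$$
If $d$ is an outer normal of $G$, then $z=u+\mu_1(x-u)-\mu_2d$. The multipliers $\mu_1,\mu_2\ge0$ are found explicitly from linear systems of order at most two. Thus $\Pi$ is an anchored step with self-adaptive coefficients.
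\medskip

{\bf Algorithm 1.}

{\bf Step 1.} Choose $x_0\in H_1$ and positive sequences $\eps_n\to0$, $\eta_n\to0$. Set $D_1:=H_1$ and $n:=1$.

{\bf Step 2.} Take the anchor $u=u_n:=g(x_{n-1})$ and set $(x,\sigma):=(P_{D_n}u,\,d(u,D_n)^2)$.

{\bf Step 3.} While $\|x-Tx\|>\eps_n$, replace $(x,\sigma)$ by $\Pi(x,\sigma;G_T(x))$.

{\bf Step 4.} If $r(x)\le\eta_n$, go to Step 5. Otherwise perform an \emph{inertial run}: set $(v_0,\sigma_0)=(z_0,\rho_0):=(x,\sigma)$ and, with $t_i:=2/(i+1)$, compute
\begin{equation}\label{run}
\begin{cases}
y_i:=(1-t_i)v_{i-1}+t_iz_{i-1},\\
(z_i,\rho_i):=\Pi(z_{i-1},\rho_{i-1};G_f(y_i)),\\
(v_i,\sigma_i):=(1-t_i)(v_{i-1},\sigma_{i-1})+t_i(z_i,\rho_i)
\end{cases}
\end{equation}
for $i=1,2,\dots$, up to the first index $m$ with $r(v_m)\le\eta_n$. Set $(x,\sigma):=(v_m,\sigma_m)$ and return to Step 3.

{\bf Step 5.} Set $x_n:=x$, $W_n:=W(x,\sigma)$, and
$$
D_{n+1}:=W_n\quad\text{(version I)},\qquad D_{n+1}:=D_n\cap W_n\quad\text{(version II)}.
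$$
This completes iteration $n$. Increase $n$ by one and return to Step 2.
\medskip

Neither version uses $\|A\|$. Version I stores a bounded number of vectors and never projects onto more than two half-spaces. Version II also projects, once in iteration $n$, onto an intersection of $n-1$ half-spaces. Eliminating $z_{i-1}$ from \eqref{run} displays the inertia:
$$
y_i=v_{i-1}+\frac{i-2}{i+1}(v_{i-1}-v_{i-2}),\qquad i\ge2 .
$$

Three lemmas prepare the convergence theorem.

\begin{lem}\label{adm}
Fix the anchor $u$.

{\rm(i)} The admissible pairs form a convex set, on which $\sigma\le d(u,\Omega)^2$.

{\rm(ii)} If $D\supset\Omega$ is closed and convex, then $(P_Du,d(u,D)^2)$ is admissible.

{\rm(iii)} If $(x,\sigma)$ is admissible and $G\supset\Omega$ is a closed half-space, then $(z,\rho):=\Pi(x,\sigma;G)$ is admissible, $z\in G$, and $\rho\ge\sigma+\|z-x\|^2$.
\end{lem}

\begin{proof}
Each inequality defining admissibility is convex in $(x,\sigma)$, and $P_\Omega u\in W(x,\sigma)$ gives the bound on $\sigma$. Part (ii) is \eqref{obtuse}. In (iii), admissibility follows from (ii), and the last inequality expresses that $z\in W(x,\sigma)$.
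\end{proof}

An inertial run ends at an average $v_m$, where $\|v_m-Tv_m\|$ may be large. The work then has to resume from $v_m$. The next lemma shows that the progress retained at this point is quadratic in the length of the run. We write $\bar\eps_n=\kappa\eps_n$ and $\bar\eta_n=\eta_n/L$.

\begin{lem}\label{burst}
An inertial run started from an admissible pair is finite. Its final pair is admissible and satisfies
$$
\sigma_m\ge\sigma_0+\frac{m^2\bar\eta_n^2}{16}.
$$
\end{lem}

\begin{proof}
By Lemma \ref{adm}, all pairs in \eqref{run} are admissible, and $\|z_i-z_{i-1}\|^2\le\rho_i-\rho_{i-1}$. Let $f_i(p):=f(y_i)+\langle\nabla f(y_i),p-y_i\rangle$. Then $f_i\le f$, $f_i(z_i)\le0$ and $v_i-y_i=t_i(z_i-z_{i-1})$. Since $\nabla f$ is $L^2$-Lipschitzian,
$$
f(v_i)\le f_i(v_i)+\frac{L^2}{2}\|v_i-y_i\|^2\le(1-t_i)f(v_{i-1})+\frac{L^2t_i^2}{2}(\rho_i-\rho_{i-1}).
$$
Multiply by $i(i+1)$ and sum, using $i(i+1)(1-t_i)=(i-1)i$ and $i(i+1)t_i^2\le4$. This gives
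\begin{equation}\label{acc}
i(i+1)\,r(v_i)^2\le4L^2(\rho_i-\rho_0).
\end{equation}
As $\rho_i\le d(u,\Omega)^2$, the run is finite.

For $2\le i\le m$ we have $r(v_{i-1})>\eta_n$, so \eqref{acc} yields
$$
\rho_i-\rho_0\ge\rho_{i-1}-\rho_0\ge\frac{i(i-1)}4\bar\eta_n^2\ge\frac{i^2}8\bar\eta_n^2 .
$$
The last bound also holds for $i=1$. Indeed, $y_1=z_0$ and $r(z_0)>\eta_n$, so Lemma \ref{cuts}(ii) gives $\rho_1-\rho_0\ge\bar\eta_n^2/4$.

Finally, $i(i+1)\sigma_i=(i-1)i\sigma_{i-1}+2i\rho_i$ and $\sigma_0=\rho_0$. Therefore
$$
\sigma_m-\sigma_0=\frac{2}{m(m+1)}\sum_{i=1}^mi(\rho_i-\rho_0)\ge\frac{\bar\eta_n^2}{4m(m+1)}\sum_{i=1}^mi^3=\frac{m(m+1)}{16}\bar\eta_n^2 .
$$
\end{proof}

\begin{lem}\label{cost}
In both versions every iteration is finite, $\Omega\subset D_n$, and $x_n$ is an $(\eps_n,\eta_n)$-solution. For all $p\in W_n$,
\begin{gather}
\langle u_n-x_n,p-x_n\rangle\le0,\label{key1}\\
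\|x_n-p\|^2\le\|u_n-p\|^2-d(u_n,D_n)^2.\label{key2}
\end{gather}
Put $\Delta_n:=d(u_n,\Omega)^2-d(u_n,D_n)^2$. The numbers of $T$-calls and of CQ-calls in iteration $n$ are at most, respectively,
\begin{equation}\label{bounds}
2+\frac{2\Delta_n}{\bar\eps_n^{\,2}}\qquad\text{and}\qquad
1+\frac{12\sqrt{\Delta_n}}{\bar\eta_n}+\frac{48\Delta_n}{\bar\eta_n\max\{\bar\eps_n,\bar\eta_n\}} .
\end{equation}
\end{lem}

\begin{proof}
Assume inductively that $\Omega\subset D_n$. By Lemmas \ref{adm} and \ref{burst}, the pair $(x,\sigma)$ stays admissible throughout iteration $n$. The number $\sigma$ starts at $d(u_n,D_n)^2$, never decreases, and never exceeds $d(u_n,\Omega)^2$.

Suppose that Step 3 has made $s$ updates and that $l$ inertial runs, of lengths $m_1,\dots,m_l$, have been completed. Lemmas \ref{cuts}(i), \ref{adm}(iii) and \ref{burst} give
\begin{equation}\label{budget}
s\,\bar\eps_n^{\,2}+\frac{\bar\eta_n^2}{16}\sum_{j=1}^lm_j^2\le\Delta_n .
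\end{equation}
Hence the iteration ends, necessarily at an $(\eps_n,\eta_n)$-solution. Its final pair is admissible, so $\Omega\subset D_{n+1}$. The final $\sigma$ is at least $\|x_n-u_n\|^2$ and at least $d(u_n,D_n)^2$, which proves \eqref{key1} and \eqref{key2}.

Now let $s$ and $l$ be the final counts, and put $M:=\sum_jm_j\ge l$. A run ends with $r(x)\le\eta_n$, so any two runs are separated by an update in Step 3. Thus $l\le s+1$. There are at most $s+l+1\le2s+2$ calls to $T$, and at most $l+1+2M\le1+3M$ CQ-calls. From \eqref{budget}, $s\le\Delta_n/\bar\eps_n^{\,2}$ and $M\le16\Delta_n/\bar\eta_n^2$. The Cauchy--Schwarz inequality also gives
$$
M\le\sqrt{s+1}\,\Big(\sum_jm_j^2\Big)^{1/2}\le\Big(1+\frac{\sqrt{\Delta_n}}{\bar\eps_n}\Big)\frac{4\sqrt{\Delta_n}}{\bar\eta_n}.
$$
Use the first estimate of $M$ if $\bar\eps_n\le\bar\eta_n$, and the second otherwise.
\end{proof}

We can now prove the main theorem. Let $n(N)$ be the number of iterations completed within the first $N$ calls of both kinds, and put $X_N:=x_{n(N)}$.

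\begin{theorem}\label{th1}
Let $T:H_1\to H_1$ be $k$-demicontractive, let $g:H_1\to H_1$ be a contraction, and let $\Omega\ne\emptyset$. For version I of Algorithm 1, assume that $I-T$ is demiclosed at zero. For version II, assume only that $T$ is fixed-point closed.

{\rm(a)} The sequence $\{x_n\}$ converges strongly to the solution $x^*\in\Omega$ of \eqref{VI}.

{\rm(b)} Iteration $n$ produces an $(\eps_n,\eta_n)$-solution at the cost \eqref{bounds}, where $\Delta_1=d(g(x_0),\Omega)^2$ and $\Delta_n\to0$.

{\rm(c)} If $0<a\le1/2$, $\eps_n=2^{-an}$ and $\eta_n=2^{-(1-a)n}$, then $X_N\to x^*$ and
\begin{equation}\label{rates}
\|X_N-TX_N\|=o(N^{-a}),\qquad r(X_N)=o(N^{a-1}).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{cuts}(i), $P_\Omega g$ is a well-defined contraction. Its fixed point $x^*$ is the unique solution of \eqref{VI} in $\Omega$.

(a) Consider first version I, and let $\varphi_n:=\|x_n-x^*\|$. Taking $p=x^*$ in \eqref{key1}, we get
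\begin{equation}\label{rec}
\varphi_n^2\le\langle u_n-x^*,x_n-x^*\rangle\le c\varphi_{n-1}\varphi_n+\langle g(x^*)-x^*,x_n-x^*\rangle .
\end{equation}
In particular $\varphi_n\le c\varphi_{n-1}+\|g(x^*)-x^*\|$, so
$$
\varphi_n\le B:=\max\Big\{\varphi_0,\frac{\|g(x^*)-x^*\|}{1-c}\Big\}.
$$
Let $\chi_n\ge0$ be the supremum of $\langle g(x^*)-x^*,x-x^*\rangle$ over all $(\eps_n,\eta_n)$-solutions $x$ with $\|x-x^*\|\le B$. If one such point is chosen for each $n$, every weak cluster point of the resulting bounded sequence belongs to $\Omega$. This follows from demiclosedness and the weak lower semicontinuity of $r$. Hence \eqref{VI} implies $\chi_n\to0$. By \eqref{rec}, $\varphi_n\le c\varphi_{n-1}+\sqrt{\chi_n}$, and Lemma \ref{seq} gives
\begin{equation}\label{unif}
\|x_n-x^*\|\le c^n\varphi_0+\sum_{i=1}^nc^{n-i}\sqrt{\chi_i}\longrightarrow0 .
\end{equation}

Consider next version II. The sets $D_n$ decrease to a closed convex set $D\supset\Omega$. Let $\bar x$ be the fixed point of $P_Dg$, and put
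$$
w_n:=P_{D_n}g(\bar x),\qquad\pi_n:=\|w_n-\bar x\|,\qquad\varphi_n:=\|x_n-\bar x\|.
$$
By Lemma \ref{proj}(ii), $\pi_n\to0$. Since $\bar x\in W_n$, inequality \eqref{key2} and Lemma \ref{proj}(i) yield
\begin{align*}
\varphi_n^2&\le\|u_n-\bar x\|^2-\|u_n-w_n\|^2+\|u_n-g(\bar x)\|^2\\
&\le2\pi_n\|u_n-\bar x\|+c^2\varphi_{n-1}^2\\
&\le(c\varphi_{n-1}+\pi_n)^2+2\pi_n\|g(\bar x)-\bar x\| .
\end{align*}
Taking square roots and applying Lemma \ref{seq}, we obtain $x_n\to\bar x$. Both residuals of $x_n$ tend to zero, $T$ is fixed-point closed and $r$ is continuous. Therefore $\bar x\in\Omega$. Since $\Omega\subset D$ and $\bar x=P_Dg(\bar x)$, it follows that $\bar x=P_\Omega g(\bar x)$, that is, $\bar x=x^*$.

(b) In view of Lemma \ref{cost}, only $\Delta_n\to0$ needs proof. In both versions $D_{n+1}\subset W_n$. So \eqref{key1} and Lemma \ref{proj}(i) give
$$
d(u_{n+1},D_{n+1})^2\ge\|u_{n+1}-x_n\|^2-\|u_{n+1}-u_n\|^2 .
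$$
On the other hand, $d(u_{n+1},\Omega)\le\|u_{n+1}-x_n\|+d(x_n,\Omega)$. Hence
\begin{equation}\label{gap}
\Delta_{n+1}\le\|u_{n+1}-u_n\|^2+d(x_n,\Omega)\big(2\|u_{n+1}-x_n\|+d(x_n,\Omega)\big),
\end{equation}
which tends to zero by (a).

(c) By (b), the number of calls in iteration $n$ is
$$
O\big(1+\Delta_n2^{2an}+\sqrt{\Delta_n}\,2^{(1-a)n}+\Delta_n2^n\big)=o(2^n).
$$
Thus the first $n$ iterations use $S_n=o(2^n)$ calls. Since $n(N)\to\infty$ and $N<S_{n(N)+1}$,
\begin{equation}\label{clock}
N\,2^{-n(N)}\to0 .
\end{equation}
Now \eqref{rates} follows because $X_N$ is an $(\eps_{n(N)},\eta_{n(N)})$-solution.
\end{proof}

Part (b) with $n=1$ proves \eqref{counts}. Version II applies, for instance, to the mapping of Example \ref{ex1}, on which \eqref{old} fails.

\begin{remark}
Projecting an anchor onto two half-spaces is Haugazeau's idea \cite{Hau}; see also \cite{BC}. The run \eqref{run} and estimate \eqref{acc} adapt Lan's accelerated prox-level method \cite{Lan} to the known level zero. What we add is the averaging of the number $\sigma$ together with the points. It allows all inertial runs and all $T$-steps of an iteration to be charged to the single budget \eqref{budget}.

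Nested sets, as in version II, come from the shrinking projection method \cite{TTK}. Kimura and Nakajo \cite{KN} combined that method with viscosity, and Bauschke, Chen and Wang \cite{BCW} used it to dispense with demiclosedness. The method of \cite{BCW} stores one half-space for each evaluation of $T$. With the tolerances in (c), the number stored by version II is logarithmic in the reciprocal of the tolerance.
\end{remark}

Like \eqref{old}, Algorithm 1 uses an upper bound for $k$. The familiar device of running several guesses in parallel removes this requirement without weakening \eqref{rates}.

\begin{cor}\label{cor1}
Let $0<a\le1/2$. There is an algorithm, using neither $k$ nor $\|A\|$, whose outputs satisfy $X_N\to x^*$ and \eqref{rates} whenever $T$ is demicontractive, $I-T$ is demiclosed at zero and $\Omega\ne\emptyset$.
\end{cor}

\begin{proof}
For $j\ge1$, let copy $j$ be version I started at $x_0$, with $\kappa$ replaced by $2^{-j}$ and with the tolerances of Theorem \ref{th1}(c). Give the $N$th call to copy $j$ when $N$ is an odd multiple of $2^{j-1}$. A copy that meets an empty set is frozen, and its calls are wasted. Let $n_j(N)$ be the number of iterations completed by copy $j$ after $N$ calls in total.

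Theorem \ref{th1} applies to every copy with $2^{-j}\le\kappa$. Such a copy receives at least $2^{-j}N-1$ of the first $N$ calls, so $N2^{-n_j(N)}\to0$ by \eqref{clock}. Let $j(N)$ be the largest $j$ with $N2^{-n_j(N)}\le1/j$, and let $X_N$ be the latest iterate of that copy. If there is no such $j$, put $X_N=x_0$.

Then $j(N)\to\infty$ and $2^{-n_{j(N)}(N)}\le1/(Nj(N))$, which proves \eqref{rates}. The bound \eqref{unif} is the same for all copies with $2^{-j}\le\kappa$. Hence $X_N\to x^*$.
\end{proof}

An error bound turns our estimates into a rate for the distance to $x^*$.

\begin{cor}\label{cor2}
In the setting of Theorem \ref{th1}, suppose that
$$
d(x,\Omega)\le M_0\big(\|x-Tx\|^{1/\mu}+r(x)^{1/\nu}\big)
$$
near $x^*$, where $M_0>0$ and $1\le\mu\le\nu$. Choose $q\in(c^2,1)$, $\eps_n=q^{\mu n}$ and $\eta_n=q^{\nu n}$. Then
$$
\|X_N-x^*\|=O\big(N^{-1/(2\mu+2\nu-2)}\big).
$$
\end{cor}

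\begin{proof}
Since $x_n\to x^*$, we have $d(x_n,\Omega)=O(q^n)$. Inequality \eqref{rec}, with $\varphi_n=\|x_n-x^*\|$, holds for both versions. By \eqref{VI}, its last term is at most $\|g(x^*)-x^*\|\,d(x_n,\Omega)$. Lemma \ref{seq} gives $\|x_n-x^*\|=O(q^{n/2})$, and then \eqref{gap} gives $\Delta_n=O(q^n)$. By \eqref{bounds}, the first $n+1$ iterations use $O(q^{-(\mu+\nu-1)n})$ calls. Hence $q^{n(N)}=O(N^{-1/(\mu+\nu-1)})$.
\end{proof}

\begin{remark}
For Halpern's iteration in $\mathbb R^d$ with weights $1/N$, under an error bound with the single exponent $1/\nu$, the rate proved in \cite{Barros} is $O(N^{-1/(4\nu-2)})$. Corollary \ref{cor2} has the same order when $\mu=\nu$ and a strictly better one when $\mu<\nu$.
\end{remark}

\section{Worst-case examples}

We now show that the bounds of Theorem \ref{th1} are optimal. Fix $k\in[0,1)$ and $\Lambda\ge1$, and let
$$
C=H_1=\ell^2,\qquad H_2=\ell^2\times\ell^2,\qquad Ax=\frac{\Lambda}{\sqrt2}(x,x).
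$$
Then $\|A\|=\Lambda$ and $L\le\sqrt2\Lambda$. An \emph{instance} is a pair $(T,Q)$ satisfying the hypotheses of \cite{Ber}: $T$ is $k$-demicontractive, $I-T$ is demiclosed at zero, $Q$ is closed and convex, and $\Omega\ne\emptyset$.

A \emph{method} knows $k$, $A$ and $C$, and learns about the instance by evaluating $T$ and $P_Q$ at arbitrary points. Each of its decisions, including its output $X_N$ after $N$ calls, is a measurable function of a random seed and the previous answers. There is no restriction on its memory or its other computations.

The construction uses chains of successively revealed coordinates, in the tradition of \cite{NY}. Dividing a chain into odd and even links, with some slack in each link, is a device of Woodworth and Srebro \cite{WS}. Here the mapping $T$ joins many short chains, and it discloses the start of each chain only after the preceding one has been traversed.

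\begin{ex}\label{ex2}
Partition the indices $1,2,\dots$ into consecutive finite blocks. A block of \emph{type} $(h,m)$, with $h>0$ and an integer $m\ge0$, consists of one \emph{head} $j$ of weight $h_j=h$, followed by $m$ \emph{tails} $j$ of weight $h_j=h/\sqrt m$. We require $\sum_jh_j^2<\infty$ and call these data a \emph{pattern}. Write $m_j$ for the number of tails in the block of $j$.

Given $\zeta\in\mathbb R$, integers $1\le n_1<n_2<\cdots$ and numbers $s_j>0$, put
$$
\xi_0(x):=\langle x,e_0\rangle-\zeta,\qquad \xi_j(x):=\langle x,e_{n_j}\rangle/h_j\quad(j\ge1).
$$

To define $Q$, associate with each tail $j$ the half-space
$$
K_j:=\Big\{x:\xi_{j-1}(x)-\xi_j(x)\le\frac1{4m_j}\Big\}.
$$
Let $K'$ and $K''$ be the intersections of the $K_j$ over the odd and the even tails, and put $Q:=\frac{\Lambda}{\sqrt2}(K'\times K'')$. Every $K_j$ contains the point
$$
p^*:=\zeta e_0+\sum_jh_je_{n_j}.
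$$
Within each of the two families the normals are pairwise orthogonal. Consequently,
\begin{equation}\label{PQ}
P_{K'}x=x+\sum_{j\text{ odd tail}}(P_{K_j}x-x),\qquad r(x)^2=\frac{\Lambda^2}{2}\sum_{j\text{ tail}}d(x,K_j)^2,
\end{equation}
and $P_{K''}$ is given by the analogous formula. Evaluating $P_Q$ at $\frac{\Lambda}{\sqrt2}(x',x'')$ amounts to \emph{submitting} the points $x',x''$ and receiving $P_{K'}x'$ and $P_{K''}x''$. An evaluation of $T$ submits one point.

To define $T$, let $\iota(x)$ be the least $j\ge1$ with $\xi_j(x)<1/4$, and let $\iota(x)=\infty$ if there is none. Put
$$
J(x):=\begin{cases}\iota(x)-1,&\text{if $\iota(x)$ is a tail and }|\xi_0(x)|>s_{\iota(x)},\\ \iota(x),&\text{otherwise.}\end{cases}
$$
Let $\psi(0):=0$ and $\psi(t):=\operatorname{sign}(t)\,2^{\lfloor\log_2|t|\rfloor}$ for $t\ne0$, so that $|t|/2\le|\psi(t)|\le|t|$. Finally, set
\begin{equation}\label{V}
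Vx:=\psi(\xi_0(x))e_0-\sum_{1\le i\le J(x)}h_i\big(1-\xi_i(x)\big)_+e_{n_i},\qquad T:=I-\frac1\kappa V .
\end{equation}
\end{ex}

\begin{lem}\label{inst}
Example \ref{ex2} defines an instance, with $p^*\in\Omega$. If $\iota(x)$ belongs to a block of type $(h,m)$, then
$$
\kappa\|x-Tx\|\ge\frac h4,\qquad\text{or else}\qquad m\ge1\ \text{ and }\ r(x)\ge\frac{\Lambda h}{8m}.
$$
\end{lem}

\begin{proof}
Let $F:=\{p:\xi_0(p)=0,\ \xi_j(p)\ge1\text{ for all }j\ge1\}$. Then $p^*\in F$ and $V=0$ on $F$.

Suppose that $y_l\rightharpoonup y$ and $Vy_l\to0$. Then $\xi_0(y_l)\to0$. If $\iota(y_l)$ were equal to a fixed finite $j$ along a subsequence, then eventually $J(y_l)=j$ and $\|Vy_l\|\ge3h_j/4$ along it, which is impossible. Hence $J(y_l)\to\infty$, and so $(1-\xi_i(y_l))_+\to0$ for every $i\ge1$. Thus $y\in F$. This proves both that $\Fix(T)=F$ and that $I-T$ is demiclosed at zero.

For $p\in F$ and any $x$,
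$$
\langle Vx,x-p\rangle=\psi(\xi_0(x))\xi_0(x)+\sum_{1\le i\le J(x)}h_i^2\big(1-\xi_i(x)\big)_+\big(\xi_i(p)-\xi_i(x)\big)\ge\|Vx\|^2 .
$$
This says that $p\in G_T(x)$, so $T$ is $k$-demicontractive. Also $Ap^*\in Q$, whence $p^*\in\Omega$.

Now let $i$ be the head of the block containing $\iota(x)$. Then $J(x)\ge i$. If $\xi_i(x)\le3/4$, we get $\|Vx\|\ge h/4$. Otherwise $\iota(x)$ is a tail, and
$$
\sum_{j=i+1}^{\iota(x)}\Big(\xi_{j-1}(x)-\xi_j(x)-\frac1{4m}\Big)\ge\frac34-\frac14-\frac14=\frac14 .
$$
The sum has at most $m$ terms, so the squares of their positive parts add up to at least $1/(16m)$. Each functional $\xi_{j-1}-\xi_j$ here has squared norm at most $2m/h^2$. By \eqref{PQ},
$$
r(x)^2\ge\frac{\Lambda^2}2\cdot\frac{h^2}{2m}\cdot\frac1{16m}=\Big(\frac{\Lambda h}{8m}\Big)^2 .
$$
\end{proof}

Given a pattern, attach a \emph{counter} to each execution of a method. The counter starts at $1$. It advances by one after an evaluation of $T$ made while it is at a head, and after an evaluation of $P_Q$ made while it is at a tail. Other calls leave it unchanged.

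\begin{lem}\label{hide}
Fix a pattern, a number $\zeta_0>0$, and a method that evaluates both $T$ and $P_Q$ infinitely often, whatever answers it receives. One can choose $\zeta\in(0,\zeta_0)$, $\{n_j\}$ and $\{s_j\}$ so that the following holds with probability at least $1/2$: for every $j$, each output $X$ produced while the counter equals $j$ satisfies $\iota(X)\le j$.
\end{lem}

\begin{proof}
Call $x$ \emph{$j$-blind} if
$$
|\xi_0(x)|>s_j\qquad\text{and}\qquad|\xi_i(x)|\le\frac1{8m_i+8}\quad\text{for all }i\ge j .
$$
Such a point satisfies $J(x)\le\iota(x)\le j$, and $J(x)\le j-1$ if $j$ is a tail. It also belongs to $K_i$ for every tail $i>j$.

Consider a \emph{simulated execution}, in which calls made while the counter equals $j$ are answered by truncated formulas. In \eqref{V}, replace $J(x)$ by $\min\{J(x),j\}$ if $j$ is a head, and by $\min\{J(x),j-1\}$ if $j$ is a tail. In $P_{K'}$ and $P_{K''}$, keep only the half-spaces $K_i$ with $i\le j$. These answers are the true ones whenever the submitted points are $j$-blind.

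The truncated value of $J(x)$ is determined by $x$, $\zeta$ and $(n_i,s_i)_{i<j}$. Indeed, these data decide whether $\iota(x)<j$, and in that case they determine $J(x)$. If $\iota(x)\ge j$, the truncated value is $j$ at a head and $j-1$ at a tail. So an answer that does not advance the counter involves only the parameters $\zeta$ and $(n_i,s_i)_{i<j}$. An answer that advances it may also involve $n_j$.

Let $E_j$ be the set of points submitted or output in the simulated execution while the counter is at most $j$. This set is finite, because both mappings are called infinitely often. By the previous paragraph, it depends only on the seed, on $\zeta$ and on $(n_i,s_i)_{i<j}$.

We first choose $\zeta$. Each simulated answer is a fixed measurable function of the submitted points and of a label from a countable set. The label consists of the finite list of the $n_i$ that occur in the answer and, for a $T$-call, the value of $\psi$. Feeding the method with all finite sequences of labels produces a countable family of random vectors. This family does not depend on $\zeta$, $\{n_j\}$ or $\{s_j\}$, and it contains all points of all simulated executions. The $e_0$-coordinate of each member has at most countably many atoms. Choose $\zeta\in(0,\zeta_0)$ different from all these atoms. Then, however the other parameters are chosen, almost surely $\xi_0$ does not vanish on any $E_j$.

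Next suppose that $(n_i,s_i)_{i<j}$ have been chosen. Almost surely,
$$
\min_{x\in E_j}|\xi_0(x)|>0\qquad\text{and}\qquad\lim_{n\to\infty}\max_{x\in E_j}|\langle x,e_n\rangle|=0 .
$$
We may therefore take $s_j$ so small and $n_j$ so large that, with probability at least $1-2^{-j-1}$, all $x\in E_j$ satisfy $|\xi_0(x)|>s_j$ and $|\xi_j(x)|\le1/(8m_j+8)$.

With probability at least $1/2$ these events occur for all $j$. Since $E_j\subset E_i$ for $i\ge j$, every point of $E_j$ is then $j$-blind. In that case the simulated execution is the true one, and the conclusion follows.
\end{proof}

\begin{theorem}\label{th2}
{\rm(a)} Let $R,\eps,\eta>0$ satisfy $\tau:=\max\{\bar\eps,\bar\eta\}\le R/24$, and let $N_T,N_Q$ be nonnegative integers. Suppose that a method stops after at most $N_T$ evaluations of $T$ and $N_Q$ evaluations of $P_Q$. Suppose also that, on every instance with $d(0,\Omega)\le R$, it returns an $(\eps,\eta)$-solution with probability greater than $1/2$. Then
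$$
N_T\ge\frac{R^2}{1152\,\bar\eps^{\,2}}\qquad\text{and}\qquad N_Q\ge\frac{R^2}{2304\,\bar\eta\max\{\bar\eps,\bar\eta\}} .
$$

{\rm(b)} Let $0<a\le1/2$, and let $\omega_N>0$ decrease to zero. For every method there is an instance on which, with probability at least $1/2$, infinitely many $N$ satisfy
$$
\|X_N-TX_N\|\ge\omega_NN^{-a}\qquad\text{or}\qquad r(X_N)\ge\omega_NN^{a-1}.
$$
For $a=1/2$, the statement remains true with the first alternative alone.
\end{theorem}

\begin{proof}
(a) We may assume that the method respects its budgets whatever the answers, and we prolong it by alternating dummy calls. Put
$$
h:=12\tau,\qquad m:=\Big\lfloor\frac{\tau}{\bar\eta}\Big\rfloor\ge\frac{\tau}{2\bar\eta},\qquad M:=\Big\lfloor\frac{R^2}{4h^2}\Big\rfloor\ge\frac{R^2}{1152\,\tau^2}.
$$
Take a pattern that begins with $M$ blocks of type $(h,m)$. They contribute $2Mh^2\le R^2/2$ to $\|p^*\|^2$. Choose the other weights and $\zeta_0$ small enough to ensure $\|p^*\|\le R$, and apply Lemma \ref{hide}.

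With positive probability, the conclusion of that lemma holds and the returned point $X$ is an $(\eps,\eta)$-solution. We have
$$
\frac h4>\bar\eps\qquad\text{and}\qquad\frac{\Lambda h}{8m}\ge\frac32\Lambda\bar\eta>\eta .
$$
By Lemma \ref{inst}, $\iota(X)$ lies beyond the first $M$ blocks. So the counter has passed these blocks, which requires $Mm$ evaluations of $P_Q$. This proves the bound for $N_Q$.

For the other bound, repeat the argument with $h=12\bar\eps$ and $m=0$. It gives $N_T\ge\lfloor R^2/(4h^2)\rfloor\ge R^2/(1152\,\bar\eps^{\,2})$.

(b) Follow each call by a dummy call to the other mapping. Then Lemma \ref{hide} applies, and the counter is at most $2N+1$ when the original method produces $X_N$. Choose $N_1<N_2<\cdots$ with $\sum_l\omega_{N_l}^2<\infty$. Let the pattern consist of successive groups of blocks, where group $l$ has $\lceil3N_l^{2a}\rceil$ blocks of type
$$
(h,m)=\big(16\,\omega_{N_l}N_l^{-a},\ \lceil N_l^{1-2a}\rceil\big).
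$$
The squared weights in group $l$ add up to $O(\omega_{N_l}^2)$, so this is a pattern.

Group $l$ has at least $3N_l\ge2N_l+1$ indices. On the event of Lemma \ref{hide}, $\iota(X_{N_l})$ therefore lies in one of the first $l$ groups, for every $l$. Both $h$ and $h/m$ are nonincreasing along the pattern, and $m\le2N_l^{1-2a}$ in group $l$. Since $\kappa<1$, Lemma \ref{inst} gives the required alternative at each $N=N_l$.

For $a=1/2$, the same construction with $m=0$ still has $3N_l$ indices in group $l$, and it forces the first inequality.
\end{proof}

\begin{cor}\label{cor3}
Let $a,b>0$. A method for which, on every instance, almost surely
$$
\|X_N-TX_N\|=O(N^{-a})\quad\text{and}\quad r(X_N)=O(N^{-b})
$$
exists if and only if $a\le1/2$ and $a+b\le1$.
\end{cor}

\begin{proof}
Sufficiency follows from Theorem \ref{th1}(c). For necessity, use Theorem \ref{th2}(b) with $\omega_N=1/\log(N+1)$. Its last assertion excludes $a>1/2$. If $a\le1/2$ and $a+b>1$, apply it with an exponent $a'\in(0,a)$ such that $1-a'<b$.
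\end{proof}

\section{Conclusions}

1. Under the hypotheses on the problem made in \cite[Theorem 1]{Ber}, Algorithm 1 converges strongly to the same solution and has the rates \eqref{rates}. By Theorem \ref{th2}(b), the symbol $o$ in this pair of rates cannot be replaced by any prescribed factor tending to zero.

2. The rates and the strong convergence persist if demiclosedness is weakened to fixed-point closedness (version II), or if $k$ is unknown (Corollary \ref{cor1}). We have not combined these two extensions.

3. Theorem \ref{th2}(a) determines when acceleration is possible. If $\bar\eps\le\bar\eta$, no method improves the unaccelerated order $R^2/\bar\eta^2$ of CQ-calls. If $\bar\eps>\bar\eta$, inertia saves a factor of order $\bar\eps/\bar\eta$, and no method saves more.

4. These optimality statements count evaluations and concern the full class of problems in \cite{Ber}. The worst-case examples are infinite-dimensional and their mappings are discontinuous, so better rates may hold in smaller classes. We have not tested the algorithm numerically.

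\end{document}
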